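# On the Expressive Power of Sparse Invariant MPNNs with a Node at the Centroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks that see only edge lengths identify a generic geometric graph exactly when its underlying graph is generically globally rigid, a condition that sparse graphs often fail. We ask what changes when a single virtual node is placed at the centroid of the point cloud. This position is not generic, and it turns out to be more informative than a generic one.

We give a complete answer. In $\mathbb R^3$, a graph with at least five nodes is generically identified if and only if it has at most two degrees of freedom *in the plane* and no node separates it into two parts of size at least two. In particular, bond lengths, bond angles and distances to the centroid determine every generic connected molecule. In every dimension $d$, we characterize the identified graphs by a rank condition, and show that local rigidity in $\mathbb R^{d-1}$ is sufficient. Finally, in $\mathbb R^3$, two explicit virtual nodes identify exactly the graphs with at most four connected components, and three identify all graphs.

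## 1 Introduction

A geometric graph is a graph whose nodes have positions in $\mathbb R^d$. The simplest networks for such data are invariant geometric graph neural networks (I-GGNNs), which pass messages that depend only on edge lengths. Sverdlov & Dym (2025) determined their generic expressive power: they identify precisely the generically globally rigid graphs. In $\mathbb R^3$, such a graph on $n\ge5$ nodes must be 4-connected and have at least $3n-5$ edges (Hendrickson, 1992). For other connected graphs, Sverdlov and Dym propose using equivariant features, or replacing the graph by its $(d+1)$-st power.

Their experiments point to a third option, which their theory does not cover. An invariant baseline supplied with a global feature separates their path examples. A basic global feature is the distance of each node from the centroid. It takes linear time to compute, and supplying it amounts to adding one virtual node.

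**Question 1.** Which graphs does an I-GGNN generically identify after a virtual node is added at the centroid?

For a virtual node in generic position, the answer follows from the coning theorem of Connelly & Whiteley (2010): the graph must be generically globally rigid in $\mathbb R^{d-1}$. The centroid behaves differently, because it must also be the centroid of any competing point cloud. We show that *local* rigidity in $\mathbb R^{d-1}$ is then sufficient, and that some flexible and even disconnected graphs are identified too. Theorem 3.1 gives a combinatorial characterization for $d=2,3$, and Theorem 3.4 gives an algebraic one for all $d$.

**Question 2.** How much does each additional virtual node contribute in $\mathbb R^3$?

We place further virtual nodes at explicit weighted centroids and again obtain exact answers (Theorem 4.1). For $n\ge6$ nodes in $\mathbb R^3$, the picture is as follows.

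| Virtual nodes | Generically identified graphs |
|---|---|
| 0 | Generically globally rigid in $\mathbb R^3$ (Sverdlov & Dym, 2025) |
| 1 | At most two degrees of freedom in $\mathbb R^2$, and no split (Definition 2.2) |
| 2 | At most four connected components |
| 3 | All graphs |

**Contributions.** Our main results are:

- A characterization, checkable in polynomial time, of the graphs identified with the centroid in $\mathbb R^2$ and $\mathbb R^3$.
- A rank characterization in every dimension, and a reduction of the required graph power from $d+1$ to the optimal $d-1$.
- Exact characterizations for two and three virtual nodes in $\mathbb R^3$.

**Appendix.** Related work is discussed in Appendix A, and complete proofs are given in Appendix B.

## 2 Setup: Virtual Nodes and Rigidity Theory

**Geometric graphs.** We follow Sverdlov & Dym (2025). A geometric graph is a pair $(A,X)$, where $A$ is a simple undirected graph on $\{1,\dots,n\}$ and $X\in\mathbb R^{d\times n}$ has columns $x_i$. Configurations are *congruent* if they differ by an isometry of $\mathbb R^d$. Geometric graphs are *isomorphic* if they differ by an isometry and a relabeling. A configuration is *generic* if its entries are algebraically independent over $\mathbb Q$. Throughout, $d\ge2$ and $n\ge d+2$.

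**I-GGNNs.** An I-GGNN $F$ of depth $T$ performs $T$ updates
$$s_i^{(t+1)}=f_{(t)}\big(\{\!\{(s_j^{(t)},\|x_i-x_j\|): j\in\mathcal N_i\}\!\}\big)$$
and applies a readout function to the multiset of final features. It is *maximally expressive* if all these functions are injective.

**Virtual nodes.** Define
$$c_1=\frac1n\sum_i x_i,\qquad w_i=\|x_i-c_1\|^2,\qquad c_2=\frac{\sum_i w_ix_i}{\sum_i w_i},\qquad c_3=\frac{\sum_i w_i^2x_i}{\sum_i w_i^2},$$
with $c_2=c_3=c_1$ if all points coincide. For $1\le m\le3$, add nodes at $c_1,\dots,c_m$ and join each to all other nodes. The node at $c_a$ has initial feature $a$, and the original nodes have initial feature $0$. We write $F^{+m}(A,X)$ for the output of $F$ on this augmented graph.

**Definition 2.1.** An invariant function *identifies* $(A,X)$ if every geometric graph with the same value, generic or not, is isomorphic to $(A,X)$. A graph $A$ is

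- *$m$-identifiable* in $\mathbb R^d$ if $F^{+m}$ identifies $(A,X)$ for every generic $X$ and every maximally expressive $F$ of depth one;
- *$m$-unidentifiable* in $\mathbb R^d$ if $F^{+m}$ fails to identify $(A,X)$ for every generic $X$ and every I-GGNN $F$ of any depth.

That one of these alternatives must hold is part of what we prove.

**Rigidity theory.** Let $r_D(A)$ be the rank of the Jacobian of the squared edge lengths at a generic configuration in $\mathbb R^D$. The number of *degrees of freedom* of $A$ in $\mathbb R^D$ is
$$\operatorname{dof}_D(A)=Dn-\tbinom{D+1}2-r_D(A).$$
The graph is (locally) *rigid* in $\mathbb R^D$ if this number is zero. Note that $\operatorname{dof}_1(A)+1$ is the number of connected components.

**Definition 2.2.** A *split* of $A$ in dimension $d$ is a partition of the nodes into sets $P,S,P'$ such that $|S|\le d-2$, $|P|\ge2$, $|P'|\ge2$, and no edge joins $P$ to $P'$.

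Translate $X$ so that it is *centered*, meaning $X\mathbf 1=0$. The augmented graph with $m=1$ then measures
$$f(X)=\pi(X^\top X),$$
where $\pi$ sets to zero all entries outside the diagonal and the edges.

A *flex* of $X$ is a matrix $\dot X\in\mathbb R^{d\times n}$ with $df_X(\dot X)=0$. It need not be centered. The flexes $JX$ with $J$ skew-symmetric are *trivial*, and these are centered.

A *loaded stress* of $X$ is a symmetric matrix $\Omega=\pi(\Omega)$ such that $X\Omega=\mu\mathbf 1^\top$ for some $\mu\in\mathbb R^d$. It balances the same force $\mu$ at every node. If $\mu=0$, it is an *equilibrium stress*.

## 3 Expressive power of I-GGNN with a centroid

**Theorem 3.1 (dimensions two and three).** *Let $d\in\{2,3\}$. If $\operatorname{dof}_{d-1}(A)\le d-1$ and $A$ has no split, then $A$ is 1-identifiable in $\mathbb R^d$. Otherwise it is 1-unidentifiable.*

In the plane, the condition says that $A$ is connected, apart from at most one isolated node. In $\mathbb R^3$, by Laman's theorem (Laman, 1970), it says that:

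1. $A$ contains $2n-5$ edges of which at most $2j-3$ lie within any set of $j\ge2$ nodes, and
2. deleting any node leaves a graph that is connected, apart from at most one isolated node.

Both can be tested in polynomial time, the first by the pebble game (Jacobs & Hendrickson, 1997). The fewest possible edges is $2n-5$. It is attained by a minimally rigid graph in $\mathbb R^2$ together with one isolated node.

*Proof idea.* Let $M=\{\dot X\mathbf 1:\dot X\text{ a flex}\}$ be the space of directions in which flexes move the centroid. Its dimension is at most $\operatorname{dof}_{d-1}(A)$. A uniform force orthogonal to $M$ is balanced by a loaded stress, and this stress reveals the height of every node in the direction of the force. So, after an orthogonal map, any competing configuration differs from $X$ only by displacements in $M$. If $M$ is a line, the competitor is a partial reflection, which yields a split. If $M$ is a plane, we count parameters in the projection onto it. Failure follows from reflection and parity arguments. ∎

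Much of this holds in every dimension.

**Theorem 3.2 (all dimensions).** *Let $k=\operatorname{dof}_{d-1}(A)$.*

1. *If $k=0$, or if $k=1$ and $A$ has no split, then $A$ is 1-identifiable in $\mathbb R^d$.*
2. *If $k\ge d$, or if $A$ has a split, then $A$ is 1-unidentifiable in $\mathbb R^d$.*

**Power graph preprocessing.** The power $A^j$ joins nodes at graph distance at most $j$. Without a virtual node, a long path needs $j=d+1$, since $A^d$ is not $(d+1)$-connected. The centroid saves exactly two powers.

**Corollary 3.3.** *If $A$ is connected, then $A^{d-1}$ is 1-identifiable in $\mathbb R^d$. If $A$ is a sufficiently long path, then $A^{d-2}$ is 1-unidentifiable.*

The edge lengths of $A^2$ are determined by those of $A$ and the angles between adjacent edges. Thus, for a generic connected molecule, distances to the centroid can replace all dihedral angles.

The condition of Theorem 3.1 is not sufficient for $d=4$ (Appendix B.7). The general answer uses the space
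$$K=\{g\in\mathbf 1^\perp:\ \Omega g\in\mathbb R\mathbf 1\text{ for every loaded stress }\Omega\text{ of }X\},$$
which contains the rows of $X$.

**Theorem 3.4 (rank characterization).** *Let $X$ be obtained by centering a generic configuration. If every centered flex of $X$ is trivial and $\dim K=d$, then $A$ is 1-identifiable in $\mathbb R^d$. Otherwise it is 1-unidentifiable.*

*Proof idea.* We adapt the arguments of Connelly (2005) and Gortler et al. (2010) from equilibrium stresses to loaded stresses. Every competitor has its rows in $K$. If $\dim K>d$, a mod two degree argument among configurations with rows in $K$ produces a competitor. ∎

## 4 Expressive power of I-GGNN with several virtual nodes

**Theorem 4.1.** *Let $d=3$ and $n\ge6$. If $A$ has at most four connected components, it is 2-identifiable. Otherwise it is 2-unidentifiable. Every $A$ is 3-identifiable.*

In particular, one invariant layer with two virtual nodes generically identifies strictly more graphs than equivariant message passing on the original graph, which requires connectivity at any depth (Sverdlov & Dym, 2025).

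*Proof idea.* Two virtual nodes define an axis, about which each component can rotate. Keeping both weighted centroids on the axis imposes four equations. Five components have four relative angles, and parity gives a second solution. With at most four components, a parameter count excludes one. With three virtual nodes, only a sign per node is unknown, and the centroid determines these signs up to a global reflection. ∎

## 5 Limitation and Future Work

Our results concern exact separation of generic inputs. They give neither stability bounds nor an efficient reconstruction algorithm, and we have not tested their effect on training. The centroid is nonlocal, so it is unsuitable when predictions must be additive over distant subsystems. For $d\ge4$, graphs with no split and $2\le\operatorname{dof}_{d-1}(A)\le d-1$ are decided only by the rank condition. A structural description of these graphs remains open.

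## Appendix A: Related Work

**Virtual nodes.** Joshi et al. (2023) show that invariant networks cannot in general compute distances to the centroid, and suggest precomputing nonlocal features. Sestak et al. (2024) and Zhang et al. (2025) add virtual nodes to equivariant networks. Cen et al. (2025) obtain completeness from virtual nodes forming a tetrahedron, which locate each point individually. With one or two virtual nodes this is impossible, and the answer depends on the graph.

**Centroids on full graphs.** Distances to the centroid can be computed from all pairwise distances, and they are central to the completeness proofs of Delle Rose et al. (2023) and Li et al. (2024). The latter also use weighted centroids. Dym et al. (2026) prove completeness of a vector-feature network on centered clouds. These results cover non-generic inputs, but use all pairs of nodes.

**Rigidity.** A cone with a generic apex is rigid, or globally rigid, in $\mathbb R^d$ exactly when its base has the same property in $\mathbb R^{d-1}$ (Whiteley, 1983; Connelly & Whiteley, 2010). We know of no earlier characterization for an apex constrained to be the centroid. The Gram matrix formulation is that of Singer & Cucuringu (2010). Reflection and parity arguments for non-uniqueness go back to Hendrickson (1992).

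## Appendix B: Proofs

From now on $X$ is a *generic centered* configuration: $X\mathbf 1=0$, and any $n-1$ columns are generic. Centering a generic configuration gives one. We often use the following consequence.

**(G)** If $j\le d$ and $\mathbf 1,b_1,\dots,b_j\in\mathbb Q^n$ are linearly independent, then so are $Xb_1,\dots,Xb_j$.

A centered $Y$ is *$m$-equivalent* to $X$ if the augmentations of $(A,X)$ and $(A,Y)$ have the same edge lengths. We call $X$ *$m$-determined* if every such $Y$ is congruent to $X$. We omit $m$ when $m=1$, in which case equivalence means $f(Y)=f(X)$.

### B.1 From networks to distances

**Lemma B.1.** *If $X$ is $m$-determined, then $F^{+m}$ identifies $(A,X)$ for every maximally expressive $F$ of depth one. Otherwise no $F^{+m}$ identifies $(A,X)$.*

*Proof.* We follow Sverdlov & Dym (2025). Suppose $F$ is maximally expressive of depth one and $F^{+m}(A,X)=F^{+m}(A',Y)$. The original nodes are those that receive all the labels $1,\dots,m$, and virtual node $a$ is the one that misses label $a$. After relabeling, corresponding nodes therefore receive the same multisets. In particular, all distances involving virtual nodes agree.

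The edge lengths of $(A,X)$ are distinct. Among original nodes, the length of an edge $ij$ is thus received with label $0$ only by $i$ and $j$. Hence $ij$ is an edge of $A'$ of the same length. Since degrees agree, $A'=A$. After centering, $Y$ is $m$-equivalent to $X$, which proves the first claim.

Conversely, an $m$-equivalent $Y$ gives the same features at every depth. An isomorphism from $(A,X)$ to $(A,Y)$ preserves the distinct numbers $\|x_i\|=\|y_i\|$, so it fixes every label. It therefore exists only if $Y$ is congruent to $X$. ∎

### B.2 Background on flexes and stresses

We use three standard facts. In the first two, $\psi:\mathbb R^a\to\mathbb R^b$ is a polynomial map with rational coefficients and $p$ is generic, so $d\psi_p$ has maximal rank.

**(F1)** Near $p$, the level set of $\psi$ through $p$ is a manifold with tangent space $\ker d\psi_p$. This is the constant rank argument of Asimow & Roth (1978). Applied to $f$ on centered configurations, it shows that $X$ is not determined if it has a nontrivial centered flex.

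**(F2)** If $\psi(q)=\psi(p)$, then $d\psi_q$ and $d\psi_p$ have the same image. This follows from Proposition 3.3 of Connelly (2005).

**(F3)** Let $\Phi$ be a proper smooth map between boundaryless manifolds of equal dimension, with connected target. If $\Phi$ is not onto, its mod two degree is zero. Hence a point at which $d\Phi$ is invertible is never alone in its fiber.

For symmetric $\Omega=\pi(\Omega)$ and any $Z,\dot Z\in\mathbb R^{d\times n}$,
$$\langle\Omega,df_Z(\dot Z)\rangle=2\operatorname{tr}(\dot Z\Omega Z^\top).\tag{1}$$
So the equilibrium stresses of $Z$ form the orthogonal complement of the image of $df_Z$. The loaded stresses form the orthogonal complement of $\{df_Z(\dot Z):\dot Z\mathbf 1=0\}$.

Write $k=\operatorname{dof}_{d-1}(A)$ and $M=\{\dot X\mathbf 1:\dot X\text{ a flex of }X\}$.

**Lemma B.2.**

1. *The flexes of $X$ modulo trivial flexes form a space of dimension $k$. In particular, $\dim M\le k$.*
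2. *If $Z\in\mathbb R^{d\times n}$ and $f(Z)=f(X)$, then $df_Z$ has the maximal rank attained by $df$, and $Z$ has the same equilibrium stresses as $X$.*
3. *If $Y$ is equivalent to $X$, it has the same loaded stresses, possibly with different loads.*

*Proof.* A generic $d\times n$ matrix has a kernel vector with no zero entry. Hence $(Z,t)\mapsto Z\operatorname{diag}(t)$, with $Z$ centered, has dense image. It follows that $X\operatorname{diag}(t)$ is generic when $t$ is generic over $\mathbb Q(X)$. Scaling columns by nonzero numbers only rescales the entries of $f$, so (F2) gives part 2. Part 3 is (F2) for the restriction of $f$ to centered configurations.

Part 1 is the usual coning argument. Scale the columns further to the form $(p_i,1)$, with $(p_i)$ generic in $\mathbb R^{d-1}$. The equilibrium stresses become the ordinary stress matrices of this framework, which form a space of dimension $|E(A)|-r_{d-1}(A)$. Thus $df_X$ has rank $n+r_{d-1}(A)$, and its kernel has dimension $\binom d2+k$. ∎

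### B.3 Proof of Theorem 3.4

Both conditions are statements of linear algebra over $\mathbb Q(X)$, so they hold for all generic centered $X$ or for none. By Lemma B.1, it suffices to show that they hold exactly when $X$ is determined.

Suppose they hold and $Y$ is equivalent to $X$. By Lemma B.2(3), the rows of $Y$ lie in $K$, so $Y=RX$ for a $d\times d$ matrix $R$. Then $(R^\top R-I)X$ is a centered flex. It is trivial and $X$ has rank $d$, so the symmetric matrix $R^\top R-I$ is skew-symmetric. Hence $R$ is orthogonal.

For the converse, by (F1) we may assume that all centered flexes are trivial and $\kappa=\dim K>d$. Let $\mathcal K$ be the space of configurations with rows in $K$. Let $L$ be the image under $\pi$ of the symmetric matrices with columns in $K$. Then $f(\mathcal K)\subseteq L$.

*Step 1: $df_X(\mathcal K)=L$.* Write $\Omega|_H$ for the bilinear form defined by $\Omega$ on $H=\mathbf 1^\perp$. Then $K$ is the common kernel of these forms over all loaded stresses.

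Let $B$ be symmetric with columns in $K$. It is orthogonal to every loaded stress, so $\pi(B)=df_X(\dot X)$ for some centered $\dot X$. We show that $\dot X\in\mathcal K$.

Choose a loaded stress $\Omega$ for which $\Omega|_H$ has maximal rank. By genericity, the loaded stresses of centered configurations near $X$ have a basis of rational functions over $\mathbb Q$. Consider a minor of a linear combination of these basis forms on $H$. If it vanishes at $X$ for all coefficients, it vanishes identically. Consequently, for any centered $X'$, we can extend $\Omega$ to a smooth family $\Omega_t$ of loaded stresses of $X+tX'$, with $\Omega_t|_H$ of constant rank for small $t$.

Any $g\in K$ then extends to a smooth family $g_t\in\ker\Omega_t|_H$. Differentiating $g^\top\Omega_tg_t=0$ at $t=0$ gives $g^\top\dot\Omega g=0$. So $\operatorname{tr}(\dot\Omega B)=0$, and (1) gives $\operatorname{tr}(\dot X\dot\Omega X^\top)=0$. Since $\dot X$ is centered, we also have
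$$\operatorname{tr}\big(\dot X\Omega_t(X+tX')^\top\big)=0.$$
Differentiating this yields $\operatorname{tr}(\dot X\Omega X'^\top)=0$. As $X'$ was arbitrary, the rows of $\dot X$ lie in $\ker\Omega|_H$. The loaded stresses of maximal rank span all loaded stresses, so $\dot X\in\mathcal K$.

*Step 2: parity.* By Step 1, $\dim L=d\kappa-\binom d2$. The map $f$ is proper because it records all the norms. The image $\Sigma$ of the matrices of rank less than $d$ in $\mathcal K$ is therefore closed. It is semialgebraic, of dimension at most
$$(d-1)\kappa-\tbinom{d-1}2=\dim L-(\kappa-d+1)\le\dim L-2.$$
So $L\setminus\Sigma$ is connected.

If $f(X)\in\Sigma$, then $X$ is not determined. Otherwise, consider the proper map
$$\big(\mathcal K\setminus f^{-1}(\Sigma)\big)/O(d)\longrightarrow L\setminus\Sigma$$
between manifolds of equal dimension. Its differential at $[X]$ is invertible. It misses $-f(X)$, which has negative diagonal entries. By (F3), $X$ is not determined. ∎

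### B.4 Proof of Theorem 3.2 and Corollary 3.3

The following lemma is our main tool.

**Lemma B.3 (displacement lemma).** *If $Y$ is equivalent to $X$, there is $Q\in O(d)$ such that $Qy_i-x_i\in M$ for all $i$.*

*Proof.* For $\mu\in M^\perp$, the functional $\dot X\mapsto\mu^\top\dot X\mathbf 1$ vanishes on $\ker df_X$. By (1), there is a loaded stress $\Omega$ with $X\Omega=\mu\mathbf 1^\top$, and we can choose it linearly in $\mu$. By Lemma B.2(3), $Y\Omega=\nu\mathbf 1^\top$, where $\nu$ is linear in $\mu$.

The number
$$\langle x_i,\mu\rangle=\sum_j\Omega_{ij}\langle x_i,x_j\rangle$$
involves only $\Omega$ and entries of $f(X)$. Therefore $X^\top\mu=Y^\top\nu$. Multiplying by $\Omega$ gives $\|\mu\|^2\mathbf 1=\|\nu\|^2\mathbf 1$. So $\mu\mapsto\nu$ is a linear isometry, and some $Q\in O(d)$ satisfies $Q\nu=\mu$ for all $\mu\in M^\perp$. Then $(QY)^\top\mu=X^\top\mu$ for all these $\mu$. ∎

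**Lemma B.4.** *Let $Y$ be equivalent but not congruent to $X$, and suppose that $y_i-x_i\in\mathbb Re$ for all $i$, where $e$ is a unit vector. Then $A$ has a split $(P,S,P')$ such that $e\perp X\mathbf 1_P$, and $Y$ is obtained from $X$ by reflecting the nodes of $P$ in $e^\perp$.*

*Proof.* Put $g_i=\langle e,x_i\rangle$ and $g_i'=\langle e,y_i\rangle$. Then $g_i'=\pm g_i$ for all $i$, and $g_i'g_j'=g_ig_j$ on edges. Define
$$S=\{i:g_i=0\},\qquad P=\{i:g_i'=-g_i\ne0\},\qquad P'=\{i:g_i'=g_i\ne0\}.$$
No edge joins $P$ to $P'$. Both sets are nonempty, since $Y$ is not congruent to $X$. Centering gives $\sum_Pg_i=\sum_{P'}g_i=0$, so each has at least two nodes. Finally, $e$ is orthogonal to $X\mathbf 1_P$ and to all $x_s$ with $s\in S$. By (G), $|S|\le d-2$. ∎

*Proof of Theorem 3.2(1).* Here $\dim M\le k\le 1$. If $k=0$, apply Lemma B.3. If $k=1$, apply Lemmas B.3 and B.4. ∎

*Proof of Theorem 3.2(2).* Suppose $(P,S,P')$ is a split, and fix $i\in P$ and $j\in P'$. By (G), neither $x_i$ nor $x_j$ lies in the span of $X\mathbf 1_P$ and the $x_s$, $s\in S$. Choose a hyperplane that contains this span and avoids $x_i$ and $x_j$. Reflecting $P$ in it gives an equivalent configuration and changes $\|x_i-x_j\|$.

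Now suppose $k\ge d$. By (F1), we may assume that all centered flexes are trivial. Then $\dot X\mapsto\dot X\mathbf 1$ is injective on flexes modulo trivial flexes. So $k=d$, and this map is an isomorphism onto $M=\mathbb R^d$. By Lemma B.2(2),
$$\mathcal Z=\{Z\in\mathbb R^{d\times n}:f(Z)=f(X)\}$$
is a compact manifold of dimension $\binom d2+d$.

*Case 1: every $Z\in\mathcal Z$ has rank $d$.* Then $\mathcal Z/O(d)$ is a closed $d$-manifold. Equivariant maps $\mathcal Z\to\mathbb R^d$ are sections of the rank $d$ vector bundle $(\mathcal Z\times\mathbb R^d)/O(d)$ over it. The section $Z\mapsto Z\mathbf 1$ has a nondegenerate zero at $[X]$. The section given by the first column of $Z$ has no zero. The number of zeros has the same parity for all transverse sections, so $Z\mapsto Z\mathbf 1$ has another zero. Thus $X$ is not determined.

*Case 2: some $Z\in\mathcal Z$ has smaller rank.* Rotate $Z$ so that its last row is zero, and replace that row by an arbitrary $g\in\mathbb R^n$. This can only shrink the space of equilibrium stresses. It cannot do so strictly, since $df_Z$ already has maximal rank. Every equilibrium stress therefore annihilates every $g$, and is zero.

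By (1), the load of any loaded stress of $X$ is orthogonal to $M=\mathbb R^d$. So $X$ has no nonzero loaded stress, and $\dim K=n-1>d$. Theorem 3.4 applies. ∎

*Proof of Corollary 3.3.* Put $D=d-1$, and order the nodes so that every initial segment is connected in $A$. The $j$-th node is within distance $D$ of at least $\min(D,j-1)$ earlier nodes. So $A^D$ has a spanning subgraph built from a $(D+1)$-clique by adding nodes of degree $D$. Such a graph is rigid in $\mathbb R^D$, and Theorem 3.2(1) applies.

For a path, $A^{d-2}$ has at most $(d-2)n$ edges. Hence $\operatorname{dof}_{d-1}(A^{d-2})\ge n-\binom d2$, which is at least $d$ for large $n$. ∎

### B.5 Proof of Theorem 3.1

We first fix notation for projections. Let $d=3$, let $Y$ be equivalent to $X$, and suppose that a unit vector $\mu$ gives equal heights
$$h_i=\langle\mu,x_i\rangle=\langle\mu,y_i\rangle\quad\text{for all }i.$$
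Identify $\mu^\perp$ with $\mathbb C$ by an orthonormal basis. Let $\xi_i,\eta_i$ be the projections of $x_i,y_i$. These are centered planar configurations with the same norms and the same inner products on edges. Put
$$\rho=\dim\operatorname{span}_{\mathbb R}(\operatorname{Re}\xi,\operatorname{Im}\xi,\operatorname{Re}\eta,\operatorname{Im}\eta).$$

If no $\xi_i$ vanishes, we can choose the basis and rotate $Y$ about $\mu$ so that $\xi_1=\eta_1>0$. This does not change $\rho$. Write $\xi_i=r_iu_i$ and $\eta_i=r_iu_i'$, with $r_i>0$ and $|u_i|=|u_i'|=1$. Then $u_1=u_1'=1$, and every edge has a sign $\varepsilon_{ij}=\pm1$ with
$$u_i'/u_j'=(u_i/u_j)^{\varepsilon_{ij}}.\tag{2}$$
Let $\mathbb F$ be the field generated by the real and imaginary parts of $u$ and $u'$. The space
$$\Lambda=\Big\{a\in\mathbb R^n:\sum_ia_iu_i=\sum_ia_iu_i'=0\Big\}$$
is defined over $\mathbb F$, has dimension $n-\rho$, and contains $r$.

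**Lemma B.5.** *Suppose $\rho\le3$, and some edge $ij$ has $\xi_i,\xi_j$ linearly independent over $\mathbb R$. After rotating $Y$ about $\mu$, all displacements $y_l-x_l$ lie on a line $\mathbb Re$ with $e\perp\mu$.*

*Proof.* There are $\alpha,\beta\in\mathbb R^2$, not both zero, with $\langle\alpha,\xi_l\rangle=\langle\beta,\eta_l\rangle$ for all $l$. Some $R\in O(2)$ sends $\xi_i,\xi_j$ to $\eta_i,\eta_j$. Thus $\alpha=R^\top\beta$, and $\|\alpha\|=\|\beta\|\ne0$. After rotating $\beta$ to $\alpha$, all displacements are orthogonal to both $\mu$ and $\alpha$. ∎

*Proof of Theorem 3.1.* By Theorem 3.2, only the case $d=3$, $k=2$, with no split, remains. For each node $v$, the graph $A-v$ has at least four nodes and no split in dimension two. Hence:

$(*)$ The graph $A-v$ is connected, apart from at most one isolated node.

Suppose $Y$ is equivalent but not congruent to $X$. Choose a unit vector $\mu\perp M$. By Lemma B.3, we may assume that the heights along $\mu$ agree. By Lemma B.4, no orthogonal image of $Y$ has all its displacements on one line.

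*Case 1: $\xi_v=0$ for some $v$.* Then $\mu$ is parallel to $x_v$, and $\eta_v=0$. Choose the basis of $\mu^\perp$ algebraic over $\mathbb Q(x_v)$. Any $n-2$ of the other columns of $X$ are generic over that field, so $(\xi_i)_{i\ne v}$ is a generic centered planar configuration. By $(*)$ and the proof of Theorem 3.2(1), it is determined on $A-v$. So $\eta$ is an orthogonal image of $\xi$, and $Y$ is congruent to $X$. This is a contradiction.

*Case 2: no $\xi_i$ vanishes.* An isolated node $v$ could flex alone in any direction orthogonal to $x_v$. This would give $M=x_v^\perp$ and $\xi_v=0$. So $A$ has no isolated node, and since it has no split, it is connected.

Some edge has independent projections, since otherwise all $\xi_i$ would be parallel and $X$ would have rank at most two. Lemma B.5 therefore forces $\rho=4$.

By (2) and connectivity, each $u_i'$ is a Laurent monomial in $u_2,\dots,u_n$. So every element of $\mathbb F$ is algebraic over $\mathbb Q(u_2,\dots,u_n)$. The configuration $X$ is recovered from an orthonormal frame, the heights $h$ with $\sum h_i=0$, the directions $u$, and the vector $r\in\Lambda$. Comparing transcendence degrees over $\mathbb Q$ gives
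$$3n-3\le3+(n-1)+\operatorname{trdeg}\mathbb F+(n-4).$$
Hence $\operatorname{trdeg}\mathbb F\ge n-1$, and $u_2,\dots,u_n$ are algebraically independent.

Multiply (2) around a cycle. The left side is $1$. On the right, the exponent of $u_i$ is the difference between the signs of the two cycle edges at $i$. This exponent must vanish for every $i\ne1$. Therefore $\varepsilon$ is constant on every cycle.

Next, $A$ has at most two leaves. Indeed, a leaf $l$ with neighbor $p$ gives the flex $\dot x_l=x_l\times x_p$, with all other nodes fixed. Three such flexes would be independent modulo trivial flexes, because a trivial flex that fixes two nodes is zero. This would contradict $k=2$.

Let $A_0$ be obtained from $A$ by deleting its leaves. It is connected and has at least three nodes. For each of its nodes $v$, an isolated node of $A-v$ is a leaf of $A$. So by $(*)$, the other nodes of $A_0$ are joined by paths in $A-v$, and these paths avoid leaves. Thus $A_0$ is 2-connected.

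Any two edges of $A_0$ lie on a common cycle, so $\varepsilon$ is constant on $A_0$. By (2), we may apply an orthogonal map to $Y$ so that $y_i=x_i$ on $A_0$. At most two displacements remain, and they sum to zero. They therefore lie on one line, a contradiction. ∎

### B.6 Proof of Theorem 4.1

Here $d=3$, $n\ge6$ and $w_i=\|x_i\|^2$. Products, quotients and powers of vectors in $\mathbb R^n$ are taken entrywise.

**Lemma B.6.** *Each of the following triples is linearly independent:*

1. *$x_i,\ x_j,\ Xw$, for $i\ne j$;*
2. *$X\mathbf 1_P,\ X(w\mathbf 1_P),\ Xw$, for $2\le|P|\le n-2$;*
3. *$X\mathbf 1_P,\ Xw,\ Xw^2$, for $1\le|P|\le n-1$.*

*Proof.* Each determinant is a polynomial in $X$ over $\mathbb Q$, so it suffices to find one centered configuration where it is nonzero. Place four nodes at the vertices of a centered nondegenerate tetrahedron, and the others at the origin. Then $Xb_1,Xb_2,Xb_3$ are independent exactly when $\mathbf 1,b_1,b_2,b_3$ are independent on these four nodes.

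The four squared norms range over an open subset of $\mathbb R^4$. This is because the Gram matrices form an open subset of the symmetric matrices with zero row sums, and the diagonals of those matrices fill $\mathbb R^4$. We may thus take the four values $w_i$ to be generic.

For (1), include $i$ and $j$ among the four nodes. For (2), take two nodes in $P$ and two outside. In both cases independence holds because the $w_i$ are distinct. For (3), take nodes both inside and outside $P$. A nonconstant zero-one vector is not interpolated by a quadratic at four generic points. ∎

**Three virtual nodes.** Let $Y$ be 3-equivalent to $X$. After an orthogonal map, $Yw=Xw$ and $Yw^2=Xw^2$. Every displacement is then orthogonal to these two independent vectors, so all displacements lie on their common normal line $\mathbb Re$. If $Y$ were not congruent to $X$, Lemma B.4 would give $e\perp X\mathbf 1_P$, contrary to Lemma B.6(3).

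**Two virtual nodes, at most four components.** Suppose $Y$ is 2-equivalent but not congruent to $X$. After an orthogonal map, $Yw=Xw$, and the heights along $\mu=Xw/\|Xw\|$ agree. In the notation of B.5, we also have
$$\sum_iw_i\xi_i=\sum_iw_i\eta_i=0.\tag{3}$$
By Lemma B.6(1), any two $\xi_i$ are independent. Since $n\ge6$, the graph has an edge.

Suppose $\rho\le3$. By Lemmas B.5 and B.4, we may assume that $Y$ is obtained by reflecting a set $P$ in $e^\perp$, where $e\perp Xw$, $e\perp X\mathbf 1_P$ and $2\le|P|\le n-2$. The equality $Yw=Xw$ also gives $e\perp X(w\mathbf 1_P)$. This contradicts Lemma B.6(2).

Suppose $\rho=4$. By (2), $u'$ is determined by $u$ and one entry of $u'$ from each component not containing node $1$. Hence $\operatorname{trdeg}\mathbb F\le(n-1)+3$. By (3), both $r$ and $rw$ lie in $\Lambda$. Since $h^2=w-r^2$, the configuration $X$ is algebraic over the field generated by the frame and $\mathbb F(r,rw)$. Thus
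$$3n-3\le3+(n+2)+\operatorname{trdeg}_{\mathbb F}\mathbb F(r,rw).$$
The last term is therefore at least $2(n-4)=\dim(\Lambda\times\Lambda)$. So $(r,rw)$ is a generic point of $\Lambda\times\Lambda$ over $\mathbb F$.

We have not yet used $\sum h_i=0$. The expression
$$N(t_1,\dots,t_n)=\prod_{\sigma\in\{\pm1\}^n}\ \sum_i\sigma_i\sqrt{t_i}$$
is a polynomial with integer coefficients, and $N(w-r^2)=0$. So the rational function $N(b/a-a^2)$ vanishes at a generic point $(a,b)$ of $\Lambda\times\Lambda$, and hence wherever it is defined on that space. Taking $(a,b)=(r,\ t\,rw+s\,r)$ gives
$$N(tw-r^2+s\mathbf 1)=0\quad\text{for all }s,t\in\mathbb R.$$
Fix $t$ so large that the numbers $tw_i-r_i^2$ are distinct. By analyticity, one signed sum $\sum_i\sigma_i\sqrt{tw_i-r_i^2+s}$ vanishes on the whole interval of $s$ where all radicands are positive. At the left endpoint of this interval, exactly one term has unbounded derivative. This is a contradiction.

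**Two virtual nodes, at least five components.** Partition the nodes into nonempty sets $V_0,\dots,V_4$ with no edges between them. Since $n\ge6$, we may assume $|V_0|\ge2$. Two centered configurations are 2-equivalent exactly when they have the same value under the polynomial map
$$f_2(X)=\big(f(X),\ X^\top Xw\big).$$

For $\theta\in(\mathbb R/2\pi\mathbb Z)^4$, let $X_\theta$ be obtained by fixing $V_0$ and rotating each $V_a$ about $\mu=Xw/\|Xw\|$ through the angle $\theta_a$. This preserves norms, heights and edge lengths. Define
$$\Phi(\theta)=(X_\theta\mathbf 1,\ X_\theta w-Xw)\in\mu^\perp\times\mu^\perp\cong\mathbb R^4.$$
Every zero of $\Phi$ gives a 2-equivalent configuration.

If $d\Phi_0$ is singular, a nonzero kernel vector gives a centered $\dot X$ with $d(f_2)_X(\dot X)=0$. It is nonzero because no node lies on the axis. It vanishes on $V_0$, so it is nontrivial. By (F1) for $f_2$, the configuration $X$ is not 2-determined.

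If $d\Phi_0$ is invertible, then (F3) gives a zero $\theta\ne0$, since $\Phi$ has bounded image. An orthogonal map taking $X$ to $X_\theta$ would fix $Xw$ and two nodes of $V_0$. By Lemma B.6(1), it would be the identity. But $X_\theta\ne X$, so again $X$ is not 2-determined. Lemma B.1 completes the proof. ∎

### B.7 An example in dimension four

Let $A$ consist of two 4-cliques, on node sets $P$ and $P'$, joined by three disjoint edges. It is 3-connected, so it has no split in dimension four. Also $\operatorname{dof}_3(A)=3$, since three generic bars remove three of the six relative motions of two bodies.

Fix $P'$, and rotate $P$ by the copy of $SO(3)$ in $SO(4)$ that fixes $X\mathbf 1_P$. This preserves centering, norms and all lengths within the cliques. The squared lengths of the three joining edges define a map $SO(3)\to\mathbb R^3$. If its differential at the identity is singular, there is a nontrivial centered flex. Otherwise (F3) gives a second rotation with the same lengths. The resulting configuration is not congruent to $X$, because each clique spans $\mathbb R^4$ by (G). Hence $A$ is 1-unidentifiable in $\mathbb R^4$, although it has no split and only $d-1$ degrees of freedom in $\mathbb R^{d-1}$.
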